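# Linear minimax quantiles and the local multi-resolution projection estimator over Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnier [14] showed that the local multi-resolution projection estimator (LMPE) is near minimax in expected $\mathbb L_p$-loss over Besov balls $B^s_{\tau,q}$ with $\tau\ge p$, the classical domain of optimality of linear estimators. We determine how far this extends when the error bound must hold with probability $1-\delta$. We assume Gaussian noise, a design density bounded above and below, $2\le p<\infty$, $s>d(1/\tau-1/p)_+$ and $s\ne d/\tau$. For every $\delta\le1/20$, we prove a lower bound for all linear estimators that is sharp up to constants (Theorem 2.1). Unless this bound is of order one, it is attained by a suitably tuned LMPE (Theorem 2.2). A comparison with arbitrary estimators (Theorem 2.3) has two consequences. If $s>d/\tau$ and $p>2$, the domain of optimality of linear estimators switches from $\tau\ge p$ to $\tau\le p$ at an explicit confidence level. If $s<d/\tau$, no linear estimator is uniformly consistent at confidence $1-n^{-A}$ for large $A$, which disproves a deviation inequality stated in [14].

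AMS SUBJECT CLASSIFICATIONS: Primary 62G08; Secondary 62C20.

KEY-WORDS: Nonparametric regression; Random design; Linear estimators; Minimax quantiles

## 1 Introduction

### 1.1 The regression problem

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair that satisfies
$$Y=f(X)+\sigma\xi .$$
Here $\sigma>0$ is fixed, $\xi$ is standard normal and independent of $X$, and $X$ has a density $\mu$ on $\mathcal E=[0,1]^d$. We keep the design assumption of [14].

**(CS1)** $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $\mathcal E$.

The loss is the norm $\|\cdot\|_p$ of $\mathbb L_p(\mathcal E)$, which is equivalent to that of $\mathbb L_p(\mathcal E,\mu)$. The function $f$ belongs to the Besov ball $\mathcal B=B^s_{\tau,q}(\mathcal E,M)$ (see Section 4.1). Throughout the paper, $r$ is an integer and the parameters satisfy the following assumption.

**(P)** $2\le p<\infty$, $\ 0<\tau,q\le\infty$, $\ d(1/\tau-1/p)_+<s<r$, and $s\ne d/\tau$.

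We study the minimax quantile
$$\mathcal Q_n(\delta)=\inf\Big\{\varepsilon>0:\ \sup_{f\in\mathcal B}\mathbb P_f(\|\hat f-f\|_p>\varepsilon)\le\delta\ \text{ for some estimator }\hat f\Big\}.$$
An estimator is *linear* if $\hat f=\sum_iY_iw_i$, where the $w_i\in\mathbb L_p$ are arbitrary measurable functions of the whole design $(X_1,\dots,X_n)$. Restricting to these estimators defines $\mathcal Q^{\rm lin}_n(\delta)$. Our lower bounds hold for each $\mu$ satisfying (CS1), even if it is known. Our estimators use only the two constants in (CS1).

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $d,r,s,\tau,q,p,M,\sigma,\mu_{\min},\mu_{\max}$. They do not depend on $n$, $\delta$, $f$ or the resolution level.

### 1.2 Construction of the LMPE

The LMPE is due to Monnier [13]. Let $\varphi$ be the tensor product Daubechies scaling function of order $r$, and put $\varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k)$. Let $\mathcal F_j$ be the partition of $\mathcal E$ into
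$$D_j=2^{jd}$$
dyadic cells. On a cell $\mathcal H\in\mathcal F_j$, only $m=(2r-1)^d$ of the $\varphi_{j,k}$ are not identically zero. We collect them in a vector $\varphi_{\mathcal H}$. Their span contains the polynomials of degree less than $r$ in each variable. The local regression matrix is
$$G_{\mathcal H}=\frac1n\sum_{i:X_i\in\mathcal H}\varphi_{\mathcal H}(X_i)\varphi_{\mathcal H}(X_i)^\top .$$
The entries of $\varphi_{\mathcal H}$ are linearly independent on $\mathcal H$ [12]. By scaling and (CS1), $\lambda_{\min}(\mathbb EG_{\mathcal H})\ge g_{\min}$ for a constant $g_{\min}>0$ that depends only on $\varphi$ and $\mu_{\min}$.

We use the constant spectral threshold proposed in [13, Section 8]. A cell is *accepted* if $\lambda_{\min}(G_{\mathcal H})\ge g_{\min}/2$, and *rejected* otherwise. For $v\in\mathbb R^n$, set
$$\Pi_jv(x)=\varphi_{\mathcal H}(x)^\top G_{\mathcal H}^{-1}\,\frac1n\sum_{i:X_i\in\mathcal H}\varphi_{\mathcal H}(X_i)v_i$$
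when $x$ lies in an accepted cell $\mathcal H$, and $\Pi_jv=0$ on rejected cells. The LMPE is $f_j^@=\Pi_j(Y_1,\dots,Y_n)$. It is linear in the above sense, as is its version with the threshold $1/\log n$ used in [14].

## 2 Results

| | $s<d/\tau$ | $s>d/\tau,\ \tau>p$ | $s>d/\tau,\ \tau=p$ | $s>d/\tau,\ \tau<p$ |
|---|---|---|---|---|
| $0<\theta<\theta_*$ | inconsistent | optimal | optimal | suboptimal |
| $\theta_*<\theta<1$ | inconsistent | suboptimal | optimal | optimal |

*Table 1: The best linear estimator at confidence $1-\exp(-n^\theta)$, for $2<p<\infty$. The critical value $\theta_*$ is given in Corollary 2.1.*

In expected loss, linear estimators are suboptimal when $\tau<p$ [15, 7]. On this ground, [14] describes $\tau\ge p$ as the largest domain on which the LMPE can be near optimal. Table 1 shows that this domain depends on the confidence level.

Minimax quantiles were studied systematically by Ma, Verchand and Samworth [11], following work on accuracy-confidence functions [5] and on the poor deviations of the sample mean [3]. High-probability upper bounds over Besov balls, for $p=2$ and $s>d/\tau$, are given in [10].

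The closest work to ours is that of Kunsch [8] on noiseless Monte Carlo integration over Sobolev balls. He showed that linear rules are optimal at every confidence level when $s>d/\tau$. When $s<d/\tau$, he used narrow bumps to show that the error of any nonzero linear rule grows like $\delta^{-(1/\tau-s/d)}$. The same power of $\delta$ enters the third term of (1) below, for the same reason. A deterministic relative of the gap in the second row of Table 1 is the difference between linear and nonlinear recovery in Stechkin's problem [1]. We are not aware of an earlier determination of $\mathcal Q_n^{\rm lin}(\delta)$.

In what follows, we write
$$\alpha=\frac sd,\qquad\gamma=\alpha-\frac1\tau,\qquad\beta=\gamma+\frac1p,\qquad a=\min(\alpha,\beta),\qquad\gamma_\pm=\max(\pm\gamma,0).$$
Under (P), $\beta>0$ and $\gamma\neq0$. Moreover, $a=\alpha$ if and only if $\tau\ge p$, and $a=\beta$ if and only if $\tau\le p$. Put $L=\log(1/\delta)$, $K=(n/\delta)^{\gamma_-}$ and
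$$\Psi_n(\delta)=n^{-\frac a{2a+1}}+\Big(\frac Ln\Big)^{\frac a{2a+1-2/p}}+\Big(\frac Kn\Big)^{\frac a{a+1-1/p}}.\tag{1}$$
The first term is the classical linear rate. The second comes from a large deviation of the noise in one cell. The third comes from a design point that falls on a narrow peak of $f$, and it matters only if $s<d/\tau$.

Our main result is that no choice of weights avoids any of these terms.

**Theorem 2.1.** *Assume (CS1) and (P). For all $n\ge2$ and $0<\delta\le1/20$,*
$$\mathcal Q_n^{\rm lin}(\delta)\gtrsim\min\{1,\Psi_n(\delta)\}.$$

The next theorem shows that the bound is sharp, and that no linear estimator improves on the LMPE.

**Theorem 2.2.** *Assume (CS1) and (P), and let $0<\delta\le1/20$. There are constants $\varepsilon_0,C>0$ with the following property. If $\Psi_n(\delta)\le\varepsilon_0$ and $j$ is the largest level with $D_j\le\Psi_n(\delta)^{-1/a}$, then*
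$$\sup_{f\in\mathcal B}\mathbb P_f\big(\|f_j^@-f\|_p>C\Psi_n(\delta)\big)\le\delta .$$
*Consequently, $\mathcal Q_n^{\rm lin}(\delta)\asymp\min\{1,\Psi_n(\delta)\}$ for all $n\ge2$.*

To decide when the LMPE is optimal, we also need the unrestricted quantile.

**Theorem 2.3.** *Assume (CS1) and (P). Let $\rho=\beta/(1+2\gamma_+)$. Let $b=1$ if $\tau\ge p$, and $b=2+4/(p-\tau)$ otherwise. For all $n\ge2$ and $0<\delta\le1/20$,*
$$\min\Big\{1,\ n^{-\frac\alpha{2\alpha+1}}+\Big(\frac Ln\Big)^\rho\Big\}\lesssim\mathcal Q_n(\delta)\lesssim\min\Big\{1,\ n^{-\frac\alpha{2\alpha+1}}+\Big(\frac{L+(\log n)^b}n\Big)^\rho\Big\}.$$

The two sides have the same order if $L\ge(\log n)^b$. They also have the same order for all $\delta$ if $\rho>\alpha/(2\alpha+1)$, which holds whenever $\tau\ge p$.

We say that linear estimators are *optimal* along a sequence $\delta_n$ if $\mathcal Q^{\rm lin}_n(\delta_n)\asymp\mathcal Q_n(\delta_n)$ as $n\to\infty$. In the two corollaries below, whenever they are not optimal, they lose a positive power of $n$.

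**Corollary 2.1.** *Assume (CS1) and (P). Let $\delta_n=\exp(-n^\theta)$ with $0<\theta<1$, and put*
$$\theta_*=\frac2{p(2a+1)}.$$
*If $s<d/\tau$, then $\mathcal Q_n^{\rm lin}(\delta_n)\asymp1$ while $\mathcal Q_n(\delta_n)\to0$. If $s>d/\tau$, then:*

1. *for $\theta<\theta_*$, linear estimators are optimal if and only if $\tau\ge p$;*
2. *for $\theta=\theta_*$, they are optimal;*
3. *for $\theta>\theta_*$, they are optimal if and only if $\tau\le p$ or $p=2$.*

Take for instance $d=s=1$ and $p=4$. For $\tau=\infty$ and $\theta>1/6$, the linear rate is $(L/n)^{2/5}$, whereas the optimal rate is $n^{-1/3}+(L/n)^{5/12}$. For $\tau=2$ and $\theta\ge1/5$, the LMPE attains the optimal rate $(L/n)^{3/8}$.

**Corollary 2.2.** *Assume (CS1), (P) and $\tau\ge p$. Let $\delta_n=n^{-A}$ with $A>0$ fixed. Then $\mathcal Q_n(\delta_n)\asymp n^{-s/(2s+d)}$, and linear estimators are optimal if and only if*
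$$(1+A)\Big(\frac1\tau-\frac sd\Big)\le\frac{s+d/p}{2s+d}.$$
*If the left side is at least $1$, then $\mathcal Q_n^{\rm lin}(\delta_n)\asymp1$.*

For $d=1$, $p=\tau=2$ and $s=1/4$, linear estimators are thus optimal for $A\le1$ and inconsistent for $A\ge3$. A nonlinear estimator keeps the rate $n^{-1/6}$ down to $\delta=\exp(-n^{1/3})$.

Proposition 3.2 of [14], applied at the level $j_s$ defined there, would give $\mathcal Q^{\rm lin}_n(n^{-A})\to0$ for every $A$, whenever $\tau\ge p$. By Corollary 2.2, that proposition is false for $s<d/\tau$, and it remains false for any other linear estimator. The proof of the adaptation result [14, Theorem 2.3] uses it and is therefore incomplete in this range. We do not claim that the conclusion of that theorem fails.

Our estimators are tuned to $\mathcal B$ and $\delta$, and we do not study adaptation. The cases $s=d/\tau$ and $p=\infty$ are not covered.

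## 3 Proofs

**Remark 3.1.** The lower bounds use the following test functions. Let $\chi$ be the tensor product cardinal B-spline of degree $r$, supported on $[0,r+1]^d$, and put $\chi_{j,k}=\chi(2^j\cdot-k)$ for $k\in\mathbb Z^d$. Then $0\le\chi\le1$ and
$$\chi_{j,k}=\sum_{k'}b_{k'-2k}\,\chi_{j+1,k'},\qquad\sum_kb_{k'-2k}=1\ \text{ for all }k',\tag{2}$$
where $(b_k)$ is nonnegative and finitely supported.

When $2^j\ge r+1$, we select $N\asymp D_j$ of the $\chi_{j,k}$ whose supports lie in $\mathcal E$ and do not overlap. We call them $\psi_1,\dots,\psi_N$ and put $\ell_k(g)=\int g\psi_k/\int\psi_k^2$. Hölder's inequality gives
$$\sum_{k=1}^N|\ell_k(g)|^p\lesssim D_j\|g\|_p^p.\tag{3}$$
By Lemma 4.2, for a constant $c_0>0$, the ball $\mathcal B$ contains all the functions
$$c_0D_j^{-\gamma}\chi_{j,k}\qquad\text{and}\qquad f_\zeta=c_0D_j^{-\alpha}\sum_k\zeta_k\psi_k,\quad\zeta\in\{-1,1\}^N.\tag{4}$$
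We denote by $\mathbf k$ a uniform random index in $\{1,\dots,N\}$, independent of everything else.

### 3.1 Proof of Theorem 2.1

Suppose that $\hat f=\sum_iY_iw_i$ satisfies $\mathbb P_f(\|\hat f-f\|_p>\varepsilon)\le\delta$ for all $f\in\mathcal B$. We may assume that $\varepsilon$ is below a small constant. Put $Wh=\sum_ih(X_i)w_i$. The function $Wf-f$ is the average of the errors produced by the noise vectors $(\xi_i)$ and $(-\xi_i)$. Hence
$$\mathbb P(\|Wf-f\|_p>\varepsilon)\le2\delta,\qquad f\in\mathcal B.\tag{5}$$
Let $\Lambda$ be the constant of Lemma 3.1 below. Let $j$ be the largest level such that $D=D_j\le(\Lambda\varepsilon)^{-1/a}$. We will prove that
$$\sqrt{D/n}\lesssim\varepsilon,\qquad D^{\frac12-\frac1p}\sqrt{L/n}\lesssim\varepsilon,\qquad KD^{1-\frac1p}/n\lesssim\varepsilon.\tag{6}$$
Since $D\asymp\varepsilon^{-1/a}$, these inequalities give the three terms of (1).

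*The first inequality.* By Lemma 3.1, with probability at least $3/4$,
$$\sum_i\psi_{\mathbf k}(X_i)\,\ell_{\mathbf k}(w_i)\ge\tfrac12 .$$
By Markov's inequality, with probability at least $3/4$, the support of $\psi_{\mathbf k}$ contains at most $Cn/D$ design points. The Cauchy–Schwarz inequality then gives
$$\mathbb P\Big(\sum_i\ell_{\mathbf k}(w_i)^2\ge cD/n\Big)\ge\tfrac12 .$$
Take $f=0$. Given the design and $\mathbf k$, the variable $\ell_{\mathbf k}(\hat f)$ is centered Gaussian with variance $\sigma^2\sum_i\ell_{\mathbf k}(w_i)^2$. Therefore
$$\mathbb P_0\big(|\ell_{\mathbf k}(\hat f)|>t\big)\ge\tfrac12\,\mathbb P\big(|\xi|>Ct\sqrt{n/D}\big),\qquad t>0.\tag{7}$$
For $t=c\sqrt{D/n}$ with $c$ small, the right side is at least $1/4$. By (3),
$$(\tfrac14-\delta)\,t^p\le\mathbb E_0\Big[|\ell_{\mathbf k}(\hat f)|^p\,\mathbb 1_{\{\|\hat f\|_p\le\varepsilon\}}\Big]\lesssim\varepsilon^p,$$
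which proves the first inequality. In particular $D\le n$, because $\varepsilon$ is small.

*The second inequality.* For $t=CD^{1/p}\varepsilon$ with $C$ large, (3) shows that the left side of (7) is at most $\delta$. Thus
$$\mathbb P\big(|\xi|>C\varepsilon D^{1/p-1/2}\sqrt n\big)\le2\delta\le\tfrac1{10}.$$
The Gaussian lower tail estimate gives $\varepsilon D^{1/p-1/2}\sqrt n\gtrsim\sqrt L$.

*The third inequality.* If $\gamma>0$, then $K=1$ and it follows from the first. Let $\gamma<0$. For $l\ge j$,
$$\|\chi_{l,k}\|_p\lesssim D_l^{-1/p}=D_l^{\gamma}D_l^{-\beta}\le D_l^\gamma D^{-a}\lesssim\varepsilon D_l^\gamma .$$
Applying (5) to the first function in (4), we find a constant $C_1$ such that
$$\mathbb P(\|W\chi_{l,k}\|_p>\lambda_l)\le2\delta,\qquad\text{where }\lambda_l=C_1\varepsilon D_l^\gamma,\quad l\ge j.\tag{8}$$
Call $\chi_{l,k}$ *light* if $\|W\chi_{l,k}\|_p\le\lambda_l$, and *heavy* otherwise. Set
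$$S_l=\sum_{k:\ \chi_{l,k}\text{ light}}\|W\chi_{l,k}\|_p .$$
By Lemma 3.1 and (8), with probability at least $3/4-2\delta\ge1/2$, the function $\psi_{\mathbf k}$ is light and $\ell_{\mathbf k}(W\psi_{\mathbf k})\ge1/2$. On this event, (3) gives $\|W\psi_{\mathbf k}\|_p\gtrsim D^{-1/p}$. Hence $\mathbb ES_j\gtrsim D^{1-1/p}$. Lemma 3.2 gives $\mathbb ES_j\lesssim\varepsilon n/K$, which completes the proof. □

### 3.2 Useful results for the proof of Theorem 2.1

We keep the notation of Section 3.1. The first lemma says that an accurate linear estimator must reproduce most bumps at level $j$.

**Lemma 3.1.** *If the constant $\Lambda$ is large enough, then $\mathbb P(\ell_{\mathbf k}(W\psi_{\mathbf k})\ge1/2)\ge3/4$.*

*Proof.* Suppose first that $a=\beta$. Apply (5) to $c_0D^{-\gamma}\psi_k$ and use (3). For each $k$, with probability at least $1-2\delta$,
$$|\ell_k(W\psi_k)-1|\le C\varepsilon D^{\gamma+1/p}\le C/\Lambda .$$

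Suppose next that $a=\alpha$. Draw $\zeta$ uniformly, independently of the design, and put
$$Z_k=\zeta_k\big(\ell_k(W\psi_k)-1\big)+\sum_{k'\ne k}\zeta_{k'}\ell_k(W\psi_{k'}).$$
Then $c_0D^{-\alpha}Z_k=\ell_k(Wf_\zeta-f_\zeta)$. By (3) and (5), $N^{-1}\sum_k|Z_k|^p\le C\Lambda^{-p}$ with probability at least $1-2\delta$. Hence
$$\mathbb P(|Z_{\mathbf k}|>1/2)\le2\delta+C\Lambda^{-p}.$$
Whatever the design and the other signs, at least one of the two values of $\zeta_k$ gives $|Z_k|\ge|\ell_k(W\psi_k)-1|$. It follows that
$$\mathbb P\big(|\ell_{\mathbf k}(W\psi_{\mathbf k})-1|>1/2\big)\le4\delta+2C\Lambda^{-p},$$
which is at most $1/4$ for large $\Lambda$. □

The weights $w_i$ may be very uneven and may cancel each other. The second lemma deals with both difficulties by using all the scales between $D$ and $n/\delta$.

**Lemma 3.2.** *If $\gamma<0$, then $\mathbb ES_j\lesssim\varepsilon n/K$.*

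*Proof.* Let $J$ be the smallest level with $D_J\ge n/\delta$. Since $D\le n$, we have $J\ge j$. Let $h_l$ be the number of heavy functions at level $l$. Only $O(D_l)$ of the $\chi_{l,k}$ are nonzero on $\mathcal E$, so (8) gives $\mathbb Eh_l\lesssim\delta D_l$.

Call $\chi_{l+1,k'}$ a child of $\chi_{l,k}$ if $b_{k'-2k}\ne0$. We split $S_l$ into two parts. By (2) and the triangle inequality, the light functions whose children are all light contribute at most $S_{l+1}$. Each remaining light function has a heavy child and contributes at most $\lambda_l$. A child has a bounded number of parents, so
$$S_l\le S_{l+1}+C\lambda_lh_{l+1}.$$
At level $J$, $W\chi_{J,k}$ vanishes unless $\chi_{J,k}(X_i)\ne0$ for some $i$. This happens for at most $(r+1)^dn$ indices $k$, so $S_J\lesssim n\lambda_J$. Since $1+\gamma>0$,
$$\mathbb ES_j\lesssim\varepsilon nD_J^\gamma+\varepsilon\delta\sum_{l\le J}D_l^{1+\gamma}\lesssim\varepsilon(n+\delta D_J)D_J^\gamma\lesssim\varepsilon n/K.\qquad\square$$

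### 3.3 Proof of Theorem 2.2

From now on, $\xi$ denotes the vector $(\xi_1,\dots,\xi_n)$, and $|v|_n^2=n^{-1}\sum_iv_i^2$. For a design $\mathbf x\in\mathcal E^n$ and $v\in\mathbb R^n$, define a step function by
$$A_j^{\mathbf x}v=\frac{D_j}n\sum_{i:x_i\in\mathcal H}|v_i|\quad\text{on each }\mathcal H\in\mathcal F_j.$$
We omit $\mathbf x$ for the observed design. When $A_j^{\mathbf x}$ or $\Pi_j$ is applied to a function, it acts on the values of that function at the corresponding design points. We write $f=g_j+R_j$, where $g_j$ is the piecewise polynomial approximation of Lemma 4.1.

The zero estimator has error $O(1)$, so only the first assertion needs proof. Put $\varepsilon=\Psi_n(\delta)\le\varepsilon_0$ and $D=D_j$. The choice of $j$ gives (6), as well as $D^{-a}\lesssim\varepsilon$ and $D\le n^{1/(2a+1)}$. A small $\varepsilon_0$ forces $n$ to be large.

Let $E$ be the union of the rejected cells. Since $\Pi_j$ reproduces $g_j$ on accepted cells,
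$$\|f_j^@-f\|_p\le\|R_j\|_p+\|f\mathbb 1_E\|_p+\sigma\|\Pi_j\xi\|_p+\|\Pi_jR_j\|_p .$$
The first term is $O(\varepsilon)$ by Lemma 4.1. We bound the others outside at most four events, each of probability at most $\delta/4$.

*Rejected cells.* Lemma 3.4 gives $|E|\lesssim L/n$. If $\gamma<0$, then $K\le n$ implies $L\lesssim\log n$. Thus $|E|<1/D$, and $E$ is empty. If $\gamma>0$, then $f$ is bounded, and a nonempty $E$ forces $n/L\lesssim D$. In that case,
$$\|f\mathbb 1_E\|_p\lesssim(L/n)^{1/p}\lesssim D^{1/2-1/p}\sqrt{L/n}\lesssim\varepsilon .$$

*Noise.* Condition on the design. By Lemma 3.3(iii) and Markov's inequality, the set $\{\xi':\|\Pi_j\xi'\|_p\le C\sqrt{D/n}\}$ has Gaussian measure at least $1/2$. Proposition 4.1(ii) and Lemma 3.3(ii) give
$$\|\Pi_j\xi\|_p\lesssim\sqrt{D/n}+D^{1/2-1/p}\sqrt{L/n}\lesssim\varepsilon .$$

*Fitted remainder.* By Lemma 3.5, the set of designs $\{\mathbf x:\|A^{\mathbf x}_jR_j\|_p\le C\varepsilon\}$ has probability at least $1/2$. Proposition 4.1(i) provides two designs $\mathbf x',\mathbf x''$ in this set and an exceptional index set $I$ with $\#I\lesssim L$. Put $v_i=R_j(X_i)\mathbb 1_{\{i\in I\}}$. Lemma 3.3(i) gives
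$$|\Pi_jR_j|\le C\big(A_j^{\mathbf x'}R_j+A_j^{\mathbf x''}R_j\big)+|\Pi_jv| ,$$
so it remains to bound $\|\Pi_jv\|_p$.

If $\gamma>0$, then $R_j$ is bounded and $|v|_n\lesssim\sqrt{L/n}$. Lemma 3.3(ii) and (6) give $\|\Pi_jv\|_p\lesssim\varepsilon$.

If $\gamma<0$, put $K'=(n/\sqrt\delta)^{\gamma_-}$. By Lemma 4.1(iv), for $C$ large enough,
$$n\,\mathbb P(|f(X)|>CK)\le\delta/8,\qquad n^2\,\mathbb P(|f(X)|>CK')^2\le\delta/8 .$$
Outside an event of probability $\delta/4$, no $|f(X_i)|$ therefore exceeds $CK$, and at most one exceeds $CK'$. Also $\|g_j\|_\infty\lesssim D^{\gamma_-}\le K'$. Hence
$$\sum_i|v_i|\lesssim K+LK'=K\big(1+Le^{-\gamma_-L/2}\big)\lesssim K .$$
Lemma 3.3(i) and the triangle inequality give $\|\Pi_jv\|_p\lesssim KD^{1-1/p}/n\lesssim\varepsilon$. □

### 3.4 Useful results for the proof of Theorem 2.2

**Lemma 3.3.** *For every design and every $v\in\mathbb R^n$:*

*(i) $|\Pi_jv|\lesssim A_jv$ pointwise;*

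*(ii) $\|\Pi_jv\|_p\lesssim D_j^{1/2-1/p}|v|_n$;*

*(iii) the $mD_j$ coefficients of $\Pi_j\xi$ are centered Gaussian with variances $O(1/n)$, and each value $\Pi_j\xi(x)$ is centered Gaussian with variance $O(D_j/n)$.*

*Proof.* On an accepted cell, $\|G_{\mathcal H}^{-1}\|\le2/g_{\min}$ and $\|\varphi_{\mathcal H}(x)\|_{\ell_2}\lesssim\sqrt{D_j}$. This gives (i). It also gives (iii), because the coefficient vector of $\Pi_j\xi$ on $\mathcal H$ has covariance $G_{\mathcal H}^{-1}/n$.

Least squares fitting is an orthogonal projection. The coefficient vector $c_{\mathcal H}$ of $\Pi_jv$ therefore satisfies
$$c_{\mathcal H}^\top G_{\mathcal H}c_{\mathcal H}\le\frac1n\sum_{i:X_i\in\mathcal H}v_i^2 .$$
Thus $\|\Pi_jv\|_2\lesssim|v|_n$ and $\|\Pi_jv\|_\infty\lesssim\sqrt{D_j}\,|v|_n$, and (ii) follows by interpolation. □

Call a cell of $\mathcal F_j$ *regular* if it is accepted and contains at most $2\mu_{\max}n/D_j$ design points.

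**Lemma 3.4.** *There are constants $C_0,c>0$ such that, if $n/D_j\ge C_0\log n$, then*
$$\mathbb P(\text{at least }k\text{ cells of }\mathcal F_j\text{ are irregular})\le e^{-ckn/D_j},\qquad k=1,2,\dots$$
*In particular, for $y>0$, the irregular cells have total measure at most $y/(cn)$ with probability at least $1-e^{-y}$.*

*Proof.* Replace the sample size by an independent Poisson variable of mean $n$, keeping the factor $1/n$ in $G_{\mathcal H}$. The cells become independent. The entries of $\varphi_{\mathcal H}\varphi_{\mathcal H}^\top\mathbb 1_{\mathcal H}$ have supremum and second moment $O(D_j)$. Apply Bernstein's inequality to the $m^2$ entries of $G_{\mathcal H}$ and to the cell count. It shows that a cell is irregular with probability at most $Ce^{-c'n/D_j}$.

The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. The probability in the statement is thus at most $e\sqrt n\,(CD_je^{-c'n/D_j})^k$. This gives the first claim for large $C_0$. For the second, take $k=\lceil yD_j/(cn)\rceil$. □

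The last lemma applies Rosenthal's inequality cell by cell, as was done in [14].

**Lemma 3.5.** *If $D_j\le n$ and $x\in\mathcal H\in\mathcal F_j$, then $\mathbb E(A_jh(x))^p\lesssim D_j\int_{\mathcal H}|h|^p$. In particular, $\mathbb E\|A_jh\|_p^p\lesssim\|h\|_p^p$.*

*Proof.* For independent nonnegative variables, $\mathbb E(\sum Z_i)^p\lesssim(\sum\mathbb EZ_i)^p+\sum\mathbb EZ_i^p$ (see [16]). Take $Z_i=(D_j/n)|h(X_i)|\mathbb 1_{\mathcal H}(X_i)$. The right side is at most a constant times
$$\Big(D_j\int_{\mathcal H}|h|\Big)^p+(D_j/n)^{p-1}D_j\int_{\mathcal H}|h|^p ,$$
and Jensen's inequality concludes. □

### 3.5 Proof of Theorem 2.3

**Lower bound.** Both arguments are standard (see [19, Chapter 2] and [11]). Suppose that an estimator $\hat f$ has error at most $\varepsilon$ with probability at least $1-\delta$, for every $f\in\mathcal B$.

First, take the smallest $j$ with $D_j^{2\alpha+1}\ge Cn$, where $C$ is large. Changing one sign in $f_\zeta$ then gives a Kullback–Leibler divergence of at most $1/2$. Draw $\zeta$ uniformly. By Pinsker's inequality, the sign of $\ell_{\mathbf k}(\hat f)$ differs from $\zeta_{\mathbf k}$ with probability at least $1/4$. When it does, $|\ell_{\mathbf k}(\hat f-f_\zeta)|\ge c_0D_j^{-\alpha}$. The argument following (7) gives $\varepsilon\gtrsim D_j^{-\alpha}\asymp n^{-\alpha/(2\alpha+1)}$.

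Second, compare $0$ with $f_1=c_0D_j^{-\gamma}\chi_{j,0}$, where $j$ is now the smallest level with $D_j^{1+2\gamma_+}\ge C\max(1,n/L)$. For large $C$, the Hellinger affinity of the two laws of the sample is
$$\Big(1-\int\big(1-e^{-f_1^2/(8\sigma^2)}\big)\mu\Big)^n\ge\big(1-C'D_j^{-1-2\gamma_+}\big)^n\ge e^{-L/4}.$$
By Le Cam's inequality, the two error probabilities of any test sum to at least $\frac12e^{-L/2}$, which exceeds $2\delta$. Hence
$$\varepsilon\ge\tfrac12\|f_1\|_p\asymp D_j^{-\beta}\asymp\min(1,L/n)^\rho .$$

**Upper bound.** Set
$$u=\max\Big\{\frac Ln,\ \frac{(\log n)^b}n,\ n^{-\frac\alpha{(2\alpha+1)\rho}}\Big\},\qquad\varepsilon=u^\rho,\qquad T=u^{\gamma/(1+2\gamma_+)}.$$
We may assume that $u$ is below a small constant, since otherwise the zero estimator suffices. Then $n$ is large. A direct computation gives
$$T^pu\le T^{p-2}\,u\max(1,T)^2=\varepsilon^p.\tag{9}$$
We will obtain an error $O(\varepsilon)$ outside an event of probability $Ce^{-2nu}\le\delta$.

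Let $j_0$ and $J$ be the largest levels with
$$D_{j_0}\le c_1\varepsilon^{-1/\alpha},\qquad D_J\le c_1\varepsilon^{-1/\beta},$$
where $c_1\le1$ is a constant. Then
$$D_{j_0}\le n^{1/(2\alpha+1)},\qquad\sqrt{D_{j_0}/n}\le\varepsilon,\qquad D_J\le c_1/u,\qquad D_J^{-\gamma}\asymp T .$$
By Lemma 3.4, we can fix $c_1$ so small that all cells of all levels $j\le J$ are regular with probability at least $1-e^{-2nu}$. We work on this event. Put $\mathcal J=\{j_0\}$ if $\tau\ge p$. If $\tau<p$, then $j_0\le J$, and we put $\mathcal J=\{j_0,\dots,J\}$.

*Construction.* To *clip* a number to an interval is to replace it by the nearest point of that interval. Let $Y_i'=Y_i$ if $\gamma>0$, and let $Y'_i$ be $Y_i$ clipped to $[-2T,2T]$ if $\gamma<0$. Put $\hat f_j=\Pi_jY'$.

We first define a pilot estimator $\bar f$. If $\tau\ge p$, take $\bar f=\hat f_{j_0}$. If $\tau<p$, define thresholds $t_j$ by
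$$t_j^{p-\tau}D_j^{-\alpha\tau}=\frac{\varepsilon^p}{(1+\min(j-j_0,J-j))^2},\qquad j\in\mathcal J.\tag{10}$$
Start from $\bar f_{j_0}=\hat f_{j_0}$. Obtain $\bar f_j(x)$ by clipping $\bar f_{j-1}(x)$ to $[\hat f_j(x)-t_j,\hat f_j(x)+t_j]$, and take $\bar f=\bar f_J$. This is a variant of the pointwise rule of [9], with level-dependent thresholds in the spirit of [4].

Next, let $\check f=\hat f_J$ if $\gamma>0$, and $\check f=0$ if $\gamma<0$. The final estimator $\hat f(x)$ is $\bar f(x)$ clipped to the band
$$[\check f(x)-C_2T,\ \check f(x)+C_2T],$$
where the constant $C_2\ge1$ is chosen below. A related truncation of wavelet coefficients is used in [17] to control several losses at once.

*The band.* Let $\gamma>0$. Regularity of the cells, Lemma 3.3 and a union bound over the $mD_J$ Gaussian coefficients give
$$\|\hat f_J-f\|_\infty\lesssim\|R_J\|_\infty+\sqrt{D_Ju}\lesssim T$$
outside an event of probability $e^{-2nu}$. For large $C_2$, the function $f$ thus lies in the band almost everywhere. If $\gamma<0$, Lemma 4.1(iv) shows that $f$ lies in the band outside a set of measure $O(u)$.

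Wherever $f$ lies in the band, $|\hat f-f|\le\min(|\bar f-f|,2C_2T)$. On any set of measure $O(u)$, the integral of $|\hat f-f|^p$ is $O(T^pu)$, where we use Lemma 4.1(iv) again if $\gamma<0$. By (9), it suffices to prove that
$$\int_{\mathcal E\setminus E}\min(|\bar f-f|,T)^p\lesssim\varepsilon^p\tag{11}$$
for some set $E$ with $|E|\lesssim u$. We take the set $E$ given by Lemma 3.6, and we use the notation of that lemma. By (9), its function $V$ satisfies
$$\int\min(V,T)^p\le T^{p-2}\|V\|_2^2\lesssim\varepsilon^p.\tag{12}$$

*Case $\tau\ge p$.* Apply Lemma 3.6 with
$$\mathcal A=\{\mathbf x:\|A^{\mathbf x}_{j_0}R_{j_0}\|_p\le C\varepsilon\},\qquad\mathcal G=\{\xi':\|\Pi_{j_0}\xi'\|_p\le C\varepsilon\}.$$
Both sets have probability at least $1/2$, as in Section 3.3. Then (11) follows from (12) and (13).

*Case $\tau<p$.* Jensen's inequality on each cell, Lemma 3.5 and Lemma 4.1(ii) give
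$$\|R_j\|_\tau^\tau+\mathbb E\|A_jR_j\|_\tau^\tau\lesssim D_j^{-\alpha\tau}.$$
By (10) and Markov's inequality, the set
$$\mathcal A=\Big\{\mathbf x:\sum_{j\in\mathcal J}t_j^{p-\tau}\big(\|R_j\|_\tau^\tau+\|A^{\mathbf x}_jR_j\|_\tau^\tau\big)\le C\varepsilon^p\Big\}$$
has probability at least $1/2$. By Lemma 3.3(iii) and Lemma 3.7, so does
$$\mathcal G=\Big\{\xi':\sum_{j\in\mathcal J}t_j^p\,\big|\{\sigma|\Pi_j\xi'|>t_j/2\}\big|\le C\varepsilon^p\Big\}.$$
Apply Lemma 3.6 with these sets, and put $E_j=\{U_j+\sigma|\Pi_j\xi'|>t_j\}$. Chebyshev's inequality gives $\sum_jt_j^p|E_j|\lesssim\varepsilon^p$.

Each clipping step satisfies
$$|\bar f_j-f|\le|\hat f_j-f|+t_j,\qquad|\bar f_j-f|\le\max\big(|\bar f_{j-1}-f|,\ |\hat f_j-f|-t_j\big).$$
Fix $x\notin E$, and suppose first that $x\notin E_J$. Let $k\in\mathcal J$ be the smallest level such that $x\notin E_j$ for all $j\ge k$. Use the first inequality at level $k$, the second at the later levels, and (13). This gives $|\bar f(x)-f(x)|\le2t_k+V(x)$.

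By Lemma 3.7, either $k=j_0$ and $t_k\lesssim\varepsilon$, or $x\in E_{k-1}$ and $t_k\lesssim t_{k-1}$. For $x\in E_J$, we use $T\lesssim t_J$. Therefore, outside $E$,
$$\min(|\bar f-f|,T)^p\lesssim\varepsilon^p+\sum_{j\in\mathcal J}t_j^p\mathbb 1_{E_j}+\min(V,T)^p .$$
Integrating and using (12) proves (11). □

### 3.6 Useful results for the proof of Theorem 2.3

We keep the notation of the upper bound in Section 3.5. The next lemma collects the large deviations at all levels in a single function of small $\mathbb L_2$-norm.

**Lemma 3.6.** *Let $\mathcal A$ be a set of designs of probability at least $1/2$. Let $\mathcal G\subset\mathbb R^n$, which may depend on the design, have Gaussian measure at least $1/2$. Outside an event of probability $Ce^{-2nu}$, there exist $\mathbf x',\mathbf x''\in\mathcal A$, $\xi'\in\mathcal G$, a set $E\subset\mathcal E$ and a function $V\ge0$ such that*
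$$|E|\lesssim u,\qquad\|V\|_2^2\lesssim u\max(1,T)^2,$$
*and, outside $E$ and for all $j\in\mathcal J$,*
$$|\hat f_j-f|\le U_j+\sigma|\Pi_j\xi'|+V,\qquad U_j=|R_j|+C\big(A_j^{\mathbf x'}R_j+A_j^{\mathbf x''}R_j\big).\tag{13}$$

*Proof.* If $\tau<p$, take $E=\emptyset$. If $\tau\ge p$, let $E$ be the union of the irregular cells of level $j_0$, which has measure $O(u)$ by Lemma 3.4. If $\tau\ge p$ and $\gamma<0$, add to $E$ the cells of level $j_0$ on which the mean of $|f|$ exceeds $T$. Their union $E'$ satisfies
$$T|E'|\le\int_{E'}|f|\lesssim|E'|^{1+\gamma},$$
so $|E'|\lesssim u$. All the remaining cells of levels $j\in\mathcal J$ are regular, and Lemma 4.1 gives $|g_j|\lesssim\max(1,T)$ on them.

Proposition 4.1 with $y=2nu$ provides $\mathbf x',\mathbf x''$ and an index set $I$ with $\#I\lesssim nu$. It also provides a decomposition $\xi=\xi'+v$ with $\xi'\in\mathcal G$ and $|v|_n^2\lesssim u$.

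If $\gamma<0$, we add to $I$ all indices with $|f(X_i)|>T$ or $\sigma|\xi_i|>T$. Each index has this property with probability $O(T^{1/\gamma})=O(u)$. By Chernoff's bound, we still have $\#I\lesssim nu$ outside an event of probability $e^{-2nu}$. Moreover,
$$\mathbb E\exp\big(\tfrac14\xi_1^2\mathbb 1_{\{|\xi_1|>T\}}\big)\le1+Ce^{-T^2/4}\le1+Cu .$$
Hence $\sum_i\xi_i^2\mathbb 1_{\{|\xi_i|>T\}}\lesssim nu$ outside an event of probability $e^{-2nu}$, and then $\sum_{i\in I}\xi_i^2\lesssim nuT^2$.

In both cases $Y_i'=Y_i$ for $i\notin I$. For $X_i\notin E$ and $j\in\mathcal J$, we can thus write
$$Y_i'-g_j(X_i)=R_j(X_i)\mathbb 1_{\{i\notin I\}}+\sigma\xi_i'+z_{j,i},\qquad|z_{j,i}|\le z_i,$$
where
$$z_i=\sigma|v_i|+\mathbb 1_{\{i\in I\}}\times\begin{cases}C&\text{if }\gamma>0,\\ CT+\sigma|\xi_i|&\text{if }\gamma<0.\end{cases}$$
The vector $z$ does not depend on $j$, and $|z|_n^2\lesssim u\max(1,T)^2$. Lemma 3.3(i) now gives (13) with $V=CA^*z$. Here $A^*z(x)$ is the maximum of $A_jz(x)$ over the $j\in\mathcal J$ for which the cell of $x$ is regular, and zero if there is no such $j$.

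It remains to bound $\|A^*z\|_2$. Regularity gives $\|A^*z\|_\infty\le2\mu_{\max}\max_i|z_i|$. The set $\{A^*z>t\}$ is a disjoint union of maximal dyadic cells $\mathcal H$, each satisfying $t|\mathcal H|\le n^{-1}\sum_{X_i\in\mathcal H}|z_i|$. Its measure is therefore at most $(nt)^{-1}\sum_i|z_i|$. These two bounds hold for every vector $z$, so the Marcinkiewicz interpolation theorem gives $\|A^*z\|_2\lesssim|z|_n$. □

**Lemma 3.7.** *Let $\tau<p$. The thresholds (10) satisfy $t_{j_0}\asymp\varepsilon$, $t_J\asymp T$ and $t_{j+1}\asymp t_j$. For any fixed $c>0$,*
$$\sum_{j\in\mathcal J}t_j^p\exp(-cnt_j^2/D_j)\lesssim\varepsilon^p .$$

*Proof.* The first three relations follow from the definitions, using $T=\varepsilon^{\gamma/\beta}$ and $p\beta-\alpha\tau=\gamma(p-\tau)$. By (10),
$$\frac{nt_j^2}{D_j}=\nu_j\,\big(1+\min(j-j_0,J-j)\big)^{-\frac4{p-\tau}},$$
where $\nu_j=\nu_{j_0}(D_j/D_{j_0})^\kappa$ and $\kappa=2\alpha\tau/(p-\tau)-1$. At the two ends of $\mathcal J$,
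$$\nu_{j_0}\gtrsim1,\qquad\nu_J\asymp nT^2/D_J\gtrsim nu\ge(\log n)^b.$$
Also $t_j\lesssim\varepsilon2^{C(j-j_0)}$.

If $\kappa>0$, then $nt_j^2/D_j\gtrsim2^{c'(j-j_0)}$ for some $c'>0$, and the sum is $O(\varepsilon^p)$. If $\kappa\le0$, then $\nu_j\ge\nu_J$. Since $J\lesssim\log n$, the choice of $b$ gives $nt_j^2/D_j\gtrsim(\log n)^2$. The ratios $t_j/\varepsilon$ are bounded by a power of $n$, so the sum is again $O(\varepsilon^p)$. □

### 3.7 Proof of the corollaries

*Proof of Corollary 2.1.* If $\gamma<0$, then $K\ge n$ for large $n$, and the claim follows from the three theorems. Let $\gamma>0$. The third term of (1) is then at most the first. Put
$$e_1(x)=\frac x{2x+1},\qquad e_2(x)=\frac{(1-\theta)x}{2x+1-2/p}.$$
Since $1+2\gamma=2\beta+1-2/p$, the theorems give
$$\mathcal Q_n^{\rm lin}(\delta_n)\asymp n^{-\min(e_1(a),e_2(a))},\qquad\mathcal Q_n(\delta_n)\asymp n^{-\min(e_1(\alpha),e_2(\beta))}.$$
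The function $e_1$ is strictly increasing. The function $e_2$ is strictly increasing if $p>2$, and constant if $p=2$. The difference $e_2(a)-e_1(a)$ has the sign of $\theta_*-\theta$.

For $\theta<\theta_*$, we have $e_1(a)<e_2(\beta)$, so the exponents agree exactly when $a=\alpha$. For $\theta>\theta_*$, we have $e_2(a)<e_1(\alpha)$, so they agree exactly when $e_2(a)=e_2(\beta)$. For $\theta=\theta_*$, they agree because $a\in\{\alpha,\beta\}$. □

*Proof of Corollary 2.2.* Here $a=\alpha$ and $L=A\log n$. The second term of (1) and the deviation terms of Theorem 2.3 are negligible against $n^{-\alpha/(2\alpha+1)}$. Since $K=n^{(1+A)\gamma_-}$, the third term of (1) is $O(n^{-\alpha/(2\alpha+1)})$ exactly when
$$(1+A)\gamma_-\le\frac{\alpha+1/p}{2\alpha+1}.$$
That term is at least $1$ when $(1+A)\gamma_-\ge1$. □

## 4 Appendix

### 4.1 Properties of Besov spaces

The ball $\mathcal B$ is defined by
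$$\|f\|_\tau+\big\|\big(2^{js}\omega_r(f,2^{-j})_\tau\big)_{j\ge0}\big\|_{\ell_q}\le M,$$
where $\omega_r$ is the modulus of smoothness of order $r$ on $\mathcal E$. The following facts are standard. We include short proofs because we need them in local form and also for $\tau<1$.

**Lemma 4.1.** *Assume (P) and let $f\in\mathcal B$. Then $\|f\|_p\lesssim1$. Let $g_j$ be the $\mathbb L_2$-projection of $f$ onto the piecewise polynomials on $\mathcal F_j$ of degree less than $r$ in each variable, and put $R_j=f-g_j$.*

*(i) $\|R_j\|_p\lesssim D_j^{-a}$, and $|g_j|\lesssim D_j\int_{\mathcal H}|f|$ on each $\mathcal H\in\mathcal F_j$.*

*(ii) If $\tau<p$, then $D_j^{-1}\sum_{\mathcal H\in\mathcal F_j}\big(D_j\int_{\mathcal H}|R_j|^p\big)^{\tau/p}\lesssim D_j^{-\alpha\tau}$.*

*(iii) If $\gamma>0$, then $\|f\|_\infty\lesssim1$ and $\|R_j\|_\infty\lesssim D_j^{-\gamma}$.*

*(iv) If $\gamma<0$, then $|\{|f|>t\}|\lesssim t^{1/\gamma}$ for $t>0$. Moreover, $\int_E|f|^z\lesssim|E|^{1+z\gamma}$ for $z\in\{1,p\}$ and all measurable $E$, and $\|g_j\|_\infty\lesssim D_j^{-\gamma}$.*

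*Proof.* Whitney's estimate (see [6]) gives piecewise polynomials $P_l$ on $\mathcal F_l$ with
$$\|f-P_l\|_\tau\lesssim\omega_r(f,2^{-l})_\tau\lesssim D_l^{-\alpha}.$$
Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$, so that $\|\Delta_l\|_\tau\lesssim D_l^{-\alpha}$. For $\tau\le z\le\infty$, $l\ge j$ and $\mathcal H\in\mathcal F_j$, the equivalence of norms on polynomials gives
$$\|\Delta_l\|_{\mathbb L_z(\mathcal H)}\lesssim D_l^{1/\tau-1/z}\|\Delta_l\|_{\mathbb L_\tau(\mathcal H)}.\tag{14}$$
If $\tau\ge p$, the bound $\|f\|_p\lesssim1$ is immediate. Otherwise it follows by summing (14) with $z=p$ and $j=0$, since $\beta>0$.

The kernel of the local projection is $O(D_j)$. This gives the bound on $g_j$ in (i). It also gives $\|R_j\|_{\mathbb L_z(\mathcal H)}\lesssim\|f-P_j\|_{\mathbb L_z(\mathcal H)}$ for $1\le z\le\infty$, which proves (i) when $\tau\ge p$.

When $\tau<p$, (14) yields
$$\|R_j\|_{\mathbb L_p(\mathcal H)}\lesssim\sum_{l>j}D_l^{1/\tau-1/p}\|\Delta_l\|_{\mathbb L_\tau(\mathcal H)}.$$
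As a sequence indexed by $\mathcal H$, the $l$-th term has $\ell_\tau$-quasi-norm $O(D_l^{-\beta})$. The sum therefore has $\ell_\tau$-quasi-norm $O(D_j^{-\beta})$. This is (ii), and (i) follows because $\|\cdot\|_{\ell_p}\le\|\cdot\|_{\ell_\tau}$.

With $z=\infty$, (14) gives $\|\Delta_l\|_\infty\lesssim D_l^{-\gamma}$, which proves (iii). If $\gamma<0$, it gives $\|P_l\|_\infty\le CD_l^{-\gamma}$, and hence
$$\big|\{|f|>2CD_l^{-\gamma}\}\big|\lesssim\big(D_l^\gamma\|f-P_l\|_\tau\big)^\tau\lesssim D_l^{-1}.$$
This is the tail bound in (iv). Integrating it gives the bound on $\int_E|f|^z$, because $1+p\gamma>0$. The bound on $\|g_j\|_\infty$ then follows from (i). □

**Lemma 4.2.** *Let $g=\sum_kc_k\chi_{j,k}$. The Besov quasi-norm of $g$ on $\mathcal E$ is at most $CD_j^{\gamma}\|(c_k)\|_{\ell_\tau}$.*

*Proof.* The supports of the $\chi_{j,k}$ have bounded overlap, and the derivatives of $\chi$ of order at most $r$ are bounded. Hence
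$$\|g\|_\tau\lesssim D_j^{-1/\tau}\|(c_k)\|_{\ell_\tau},\qquad\omega_r(g,t)_\tau\lesssim\min\big(1,(2^jt)^r\big)D_j^{-1/\tau}\|(c_k)\|_{\ell_\tau}.$$
The claim follows because $0<s<r$. □

### 4.2 Two concentration inequalities

**Proposition 4.1.** *Let $y\ge1$.*

*(i) Let $\mathcal A\subset\mathcal E^n$ satisfy $\mathbb P((X_1,\dots,X_n)\in\mathcal A)\ge1/2$. With probability at least $1-e^{-y}$, there exist $\mathbf x',\mathbf x''\in\mathcal A$ and an index set $I$ with $\#I\le4y$ such that $X_i\in\{x_i',x_i''\}$ for all $i\notin I$.*

*(ii) Let $\mathcal G\subset\mathbb R^n$ have standard Gaussian measure at least $1/2$. With probability at least $1-e^{-y}$, we can write $\xi=\xi'+v$ with $\xi'\in\mathcal G$ and $|v|_n^2\le2y/n$.*

Part (i) is Talagrand's inequality for control by two points [18, Theorem 3.1.1]. It states that the smallest possible $\#I$ is at least $k$ with probability at most $2^{-k}\mathbb P(\mathcal A)^{-2}$. Part (ii) follows from the Gaussian isoperimetric inequality [2], by which the Euclidean distance from $\xi$ to $\mathcal G$ is at least $t$ with probability at most $e^{-t^2/2}$.
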